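# The price of adaptation in robust mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the mean of a Hilbert space valued random variable can be estimated from heavy-tailed and corrupted data when the estimator knows neither the confidence level nor the number of outliers. Fix any accuracy requirement on clean data at confidence 3/4, expressed through the trace of the covariance, its operator norm and the fourth moment. We construct one polynomial-time estimator that is as accurate as every estimator meeting this requirement, at every distribution, every confidence level and every number of outliers. The comparison holds up to absolute constants and up to two additive terms: the requirement itself and the non-adaptive sub-Gaussian rate. The price of adaptation is a two-point modulus, and it is never larger than on the real line. We deduce sharp adaptive rates when nothing is known on the scale of the data, when the trace is known, and under an $L_4/L_2$ assumption on the norm.

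**Keywords:** Robust mean estimation, adaptation, sub-Gaussian rate, instance optimality.

## 1. Introduction

Consider a distribution $P$ on a separable Hilbert space $H$, with mean $\mu_P$ and covariance operator $\Sigma$. We want to estimate $\mu_P$ from $N$ observations that may be heavy-tailed and may contain outliers. We measure the spread of $X\sim P$ by three scales,
$$\theta(P)=(\sigma,\nu,\kappa)=\Big(\sqrt{\mathrm{Tr}(\Sigma)},\ \sqrt{\|\Sigma\|_{op}},\ \big(\mathbb E\|X-\mu_P\|^4\big)^{1/4}\Big),$$
where $\kappa$ may be infinite.

On clean data, the empirical mean is within $2\sigma/\sqrt N$ of $\mu_P$ with probability $3/4$. However, its tails may be polynomial, and one outlier can move it anywhere. Given $t$ and $s$, one knows how to build estimators that resist $s$ outliers and whose error is, with probability $1-e^{-t}$, of the order of the *sub-Gaussian rate*
$$\rho(P,t+s)=\frac{\sigma}{\sqrt N}+\nu\sqrt{\frac{t+s}{N}}. \tag{1}$$
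These estimators depend on a parameter $K\asymp t+s$, which is a number of blocks or of trimmed points. Earlier work on the choice of $K$ falls into three groups:

- fixing $K$ in advance. This gives the rate $\sigma\sqrt{K/N}$ of Minsker (2015) and the rate (1) of Lugosi and Mendelson (2019). The latter is achieved in polynomial time by Hopkins (2020) and, with outliers, by Depersin and Lecué (2022) and Diakonikolas et al. (2020). On the line, Dang et al. (2023) study optimality beyond the worst case at a fixed confidence level.

- choosing $K$ by Lepski's method, which needs a valid error bound for each $K$ (Devroye et al., 2016; Depersin and Lecué, 2022; Jain et al., 2022). Our starting point is Depersin and Lecué (ms.). They estimate $\sigma$ under an $L_4/L_2$ assumption on the norm and obtain the rate $\sigma\sqrt{(t+s)/N}$ without knowing $t$ or $s$.

- proving that adaptation has a cost. Devroye et al. (2016) show that no estimator is sub-Gaussian at all confidence levels for all distributions with finite variance. Related limits are studied by Hammouda et al. (2026) for confidence intervals and by Genalti and Metelli (2026) for bandits.

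These works leave open what the best estimator that ignores $t$ and $s$ can achieve. We answer this question in the following framework.

**Assumption 1** *The variables $X_1^*,\dots,X_N^*$ are i.i.d. with a distribution $P$ such that $\sigma<\infty$. An adversary who sees them, but does not see the internal randomness of the estimator, chooses a set $\mathcal O$ with $|\mathcal O|\le s$ and arbitrary values $(X_i)_{i\in\mathcal O}$. For $i\notin\mathcal O$, $X_i=X_i^*$.*

For an estimator $T$, let $\mathrm{err}(T,P;t,s)$ be the least $x$ such that $\mathbb P(\|T-\mu_P\|>x)\le e^{-t}$ for every such adversary.

A *tolerance* is a coordinatewise nondecreasing function $\varphi:[0,\infty]^3\to[0,\infty]$ with $\varphi(\sigma,\nu,\kappa)\ge 2\sigma/\sqrt N$. We say that $T$ *meets* $\varphi$ if, for every distribution $Q$ with a second moment, $\|T-\mu_Q\|\le\varphi(\theta(Q))$ with probability at least $3/4$ on a clean sample from $Q$. Every estimator meets some tolerance. Prior knowledge is expressed by setting $\varphi=\infty$ outside the model.

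For each tolerance we construct an estimator $\hat\mu_\varphi$ that depends on nothing else. Our main result (Corollary 1) is that, for **every** $T$ meeting $\varphi$, **every** $P$, and all $t\ge1$ and $s$ with $t+s\le cN$,
$$\mathrm{err}(\hat\mu_\varphi,P;t,s)\le C\rho(P,t+s)+8\varphi(C\theta(P))+6\,\mathrm{err}\big(T,P;C(t+s),8s\big). \tag{2}$$
No supremum over $P$ is taken, and $T$ may be designed for the given $P$, $t$ and $s$. In this sense the estimators $\hat\mu_\varphi$ form a complete class. Inequality (2) also holds when $T$ is a univariate estimator that only has to estimate the worst one-dimensional marginal of $P$. Three explicit rates follow.

- With no information on the scale, the best trade-off is $\sigma/\sqrt N+\nu\sqrt{K/N}\,e^{\Theta(t/K)}$ for all $t\le cN$ at once, with $\Theta(K)$ outliers tolerated. The confidence level never multiplies the trace term, even when $t\gg K$.

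- When $\sigma$ is known, adaptation adds to (1) a term of order $\sigma\sqrt{(s+t/\ell)/N}$, where $\ell=\log(e+\sigma/\nu)$. So Minsker's rate is the optimal adaptive rate in the number of outliers.

- Under the $L_4/L_2$ assumption of Depersin and Lecué (ms.), the exponent $1/2$ in this term becomes $3/4$, and this is optimal.

Unlike that paper, we assume that the informative data are identically distributed. Our constants are large and we have not tried to optimize them.

Section 2 describes the algorithm and Section 3 proves its guarantee. Section 4 proves the matching lower bound and deduces (2). Sections 5 and 6 compute the explicit rates.

**Notations:** $c$ and $C$ denote positive absolute constants whose values may change, and $s$ is always an integer. For $S\subset[N]$, $P_S$ is the empirical measure of $(X_i)_{i\in S}$. Inequalities between triples hold coordinatewise.

Let $p_1=p_2=2$ and $p_3=4$. Consider the families of seminorms $\mathcal N_1=\mathcal N_3=\{\|\cdot\|\}$ and $\mathcal N_2=\{|\langle\cdot,v\rangle|:\|v\|=1\}$. We set
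$$\theta_j(Q,x)=\sup_{f\in\mathcal N_j}\big(\mathbb E_Qf(X-x)^{p_j}\big)^{1/p_j},$$
so that the $j$-th coordinate of $\theta(Q)$ is $\theta_j(Q)=\theta_j(Q,\mu_Q)$. We will often use that
$$\|\mu_Q-x\|\le\theta_j(Q,x),\qquad |\theta_j(Q,x)-\theta_j(Q,y)|\le\|x-y\|,\qquad \theta_j(Q)\le2\theta_j(Q,x), \tag{3}$$
and that $\theta_j(Q',x)\le\sqrt a\,\theta_j(Q,x)$ for probability measures $Q'\le aQ$.

## 2. A peeling algorithm followed by a search in a mutual distance matrix

The algorithm has two parts. The first removes points one at a time, which produces increasingly robust candidates $\hat\mu_0,\hat\mu_1,\dots$ It is the randomized filter of Prasad et al. (2019), itself derived from Diakonikolas et al. (2017), run with three scores and with no stopping threshold. The second part selects a candidate by a rule of the type of Goldenshluger and Lepski (2011). Only the second part uses $\varphi$.

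> **input:** $X_1,\dots,X_N$ with $N\ge1000$, and a tolerance $\varphi$
>
> **output:** estimator of the mean
>
> 1. Set $L=\lfloor N/1000\rfloor$ and $S_0=[N]$. Write $\hat\mu_k$ for the mean of $P_{S_k}$ and $\hat\theta_k=(\hat\sigma_k,\hat\nu_k,\hat\kappa_k)=\theta(P_{S_k})$.
> 2. For $k=0,\dots,L-1$:
>    - draw $j$ uniformly in $\{1,2,3\}$ and take $f\in\mathcal N_j$ maximizing $\sum_{i\in S_k}f(X_i-\hat\mu_k)^{p_j}$;
>    - draw $i_k\in S_k$ with probability proportional to $f(X_i-\hat\mu_k)^{p_j}$ (uniformly if all these scores vanish), and set $S_{k+1}=S_k\setminus\{i_k\}$.
> 3. For $0\le k\le L$, set $\hat r_k=2000(\hat\sigma_k+\hat\nu_k\sqrt k)/\sqrt N+2\varphi(50\hat\theta_k)$, omitting the last term when $k=L$.
> 4. Find $\hat k$ minimizing $\mathrm{crit}(k)=\hat r_k+\max_{k'\le k}\big(\|\hat\mu_k-\hat\mu_{k'}\|-\hat r_{k'}\big)_+$.
> 5. Return $\hat\mu_\varphi=\hat\mu_{\hat k}$.

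Algorithm 1: An estimator of the mean that uses neither the confidence level nor the number of outliers.

The set $S_{\hat k}$ is computed from the mutual distance matrix of the data alone, since this matrix determines every centered Gram matrix. In $\mathbb R^d$ it takes $O(N^2d)$ operations to form. The remaining cost is dominated by $L$ evaluations of $\varphi$ and $L+1$ leading eigenvector computations on matrices of size at most $N$. With $\varphi=2\sigma/\sqrt N$, the algorithm has no parameter.

In contrast with Lepski's method, the balls of center $\hat\mu_k$ and radius $\hat r_k$ need not be confidence sets. We will show that they miss $\mu_P$ by a large margin only when every estimator meeting $\varphi$ must be inaccurate too.

## 3. Statistical guarantee for $\hat\mu_\varphi$

We first describe the distributions that $P$ can imitate by means of a large deviation of cost $t$ and of $s$ outliers:
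$$\mathcal Q(P;t,s)=\Big\{Q=(1-\epsilon)Q_0+\epsilon Q_1:\ \mathrm{KL}(Q_0\|P)\le \frac tN,\ 0\le\epsilon\le \min\Big(\frac sN,1\Big),\ \sigma(Q)<\infty\Big\}.$$
Here $Q_1$ is an arbitrary distribution. Among these $Q$, we keep those for which the tolerance forces an estimator away from $\mu_P$. This defines the modulus
$$M_\varphi(P;t,s)=\sup\big\{\|\mu_Q-\mu_P\|:\ Q\in\mathcal Q(P;t,s),\ \|\mu_Q-\mu_P\|\ge2\varphi(\theta(Q))\big\},$$
with $\sup\emptyset=0$.

**Theorem 1** *There are absolute constants $c,C_0$ such that, under Assumption 1, for every tolerance $\varphi$ and all $t\ge1$ and $s$ with $t+s\le cN$,*
$$\mathrm{err}(\hat\mu_\varphi,P;t,s)\le C_0\,\rho(P,t+s)+8\varphi(C_0\theta(P))+3M_\varphi\big(P;C_0(t+s),2s\big).$$

The proof uses three lemmas, of which the first is the main step. It says that whatever mean and scales a trimmed sample exhibits with probability $e^{-n}$, some distribution close to $P$ has almost that mean and no larger scales, up to a constant.

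For convex sets of empirical measures, such a statement follows from the inequality of Csiszár (1984). Our events are not convex, and there is no union bound over directions in infinite dimension. We recover convexity by conditioning on a random part of the sample, as in finite de Finetti theorems and in Blanc and Valiant (2025). Comparing the remaining part with the revealed parts then avoids a union bound over scales.

**Lemma 1** *Grant Assumption 1, with $N\ge26$, and let $n$ be an integer with $\max(1,s)\le n\le N/8$. Let $E$ be an event with $\mathbb P(E)\ge e^{-n}$, and let $S\subset[N]$ be any random set with $|S|\ge N-n$ on $E$. Then there are an outcome in $E$ and a distribution $Q\in\mathcal Q(P;350n,2s)$ such that, at this outcome,*
$$\theta(Q)\le50\,\theta(P_S)\qquad\text{and}\qquad\|\mu_Q-\mu_{P_S}\|\le 200\,\sigma(P_S)/\sqrt N .$$

**Proof.** We work conditionally on $E$. Let $I=S\setminus\mathcal O$, so that $|I|\ge N-2n\ge3N/4$. Let $m=\lfloor N/26\rfloor\ge N/52$. Draw $13m$ indices from $I$ uniformly without replacement, and let $Y\in H^{13m}$ be the corresponding sequence of data points.

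*The law of $Y$.* For a fixed tuple of distinct indices, the clean data have unconditional law $P^{\otimes13m}$. Given everything else, each tuple is drawn with probability at most $\prod_{0\le i<13m}(N-2n-i)^{-1}$. Summing over tuples, the law of $Y$ given $E$ has a density $h$ with respect to $P^{\otimes13m}$ such that
$$h\le e^n\prod_{0\le i<13m}\frac{N-i}{N-2n-i}\le e^n\Big(1+\frac{8n}N\Big)^{N/2}\le e^{5n}.$$

*Choice of the outcome.* Cut $Y$ into 13 groups of size $m$, with empirical measures $G_0,\dots,G_{12}$ and means $y_0,\dots,y_{12}$. To each group $a\ge1$ attach the four statistics
$$\theta_1(G_a,y_0),\quad\theta_2(G_a,y_0),\quad\theta_3(G_a,y_0),\quad\|y_a-y_0\|.$$
Let $F$ be the event that each statistic of group 12 is at most its maximum over groups $1,\dots,11$. The groups are exchangeable, so $F$ has probability at least $1-4/12=2/3$.

Let $V$ be the part of $Y$ made of groups $0,\dots,11$, and set
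$$\pi(V)=\int h(V,z)\mathbf 1_F(V,z)\,dP^{\otimes m}(z).$$
The event $F\cap\{\pi(V)\le1/4\}$ has probability $\int\pi\mathbf 1_{\pi\le1/4}\,dP^{\otimes12m}\le1/4$. Hence $\pi(V)>1/4$ with probability at least $5/12$.

Given the data and $I$, sampling without replacement gives $\mathbb E\|y_a-\mu_{P_I}\|^2\le\sigma(P_I)^2/m$. By Markov's inequality, with probability at least $1-13/52=3/4$,
$$\max_a\|y_a-\mu_{P_I}\|\le\sqrt{52/m}\;\sigma(P_I)\le52\,\sigma(P_I)/\sqrt N. \tag{4}$$
Since $5/12+3/4>1$, we can fix an outcome in $E$ at which $\pi(V)>1/4$ and (4) holds.

*Construction of $Q$.* Let $\Lambda$ be the distribution on $H^m$ with density $h(V,\cdot)\mathbf 1_F(V,\cdot)/\pi(V)\le4e^{5n}$ with respect to $P^{\otimes m}$. Let $Q_0$ be the average of its $m$ marginals. By convexity of the relative entropy and its superadditivity with respect to a product measure,
$$\mathrm{KL}(Q_0\|P)\le\frac{\mathrm{KL}(\Lambda\|P^{\otimes m})}{m}\le\frac{5n+\log4}{m}\le\frac{350n}N .$$
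The measure $Q_0$ is the expectation of $G_{12}$ under $\Lambda$, and $F$ holds $\Lambda$-almost surely. Therefore
$$\theta_j(Q_0,y_0)\le\max_{1\le a\le11}\theta_j(G_a,y_0),\qquad\|\mu_{Q_0}-y_0\|\le\max_{1\le a\le11}\|y_a-y_0\|. \tag{5}$$

Write $x=\mu_{P_S}$. Since $G_a\le52P_S$, we have $\theta_j(G_a,x)\le8\theta_j(P_S)$, and in particular $\|y_0-x\|\le8\theta_j(P_S)$. With (3) and (5), this gives $\theta_j(Q_0,x)\le24\theta_j(P_S)$. Since $P_I\le\frac43P_S$, we have $\sigma(P_I)\le\sqrt{4/3}\,\sigma(P_S)$. So (4) and (5) give
$$\|\mu_{Q_0}-\mu_{P_I}\|\le156\,\sigma(P_I)/\sqrt N\le200\,\sigma(P_S)/\sqrt N.$$

Finally, $P_S=(1-\epsilon)P_I+\epsilon P_{S\cap\mathcal O}$ with $\epsilon=|S\cap\mathcal O|/|S|\le2s/N$. Set $Q=(1-\epsilon)Q_0+\epsilon P_{S\cap\mathcal O}$. Then $\mu_Q-x=(1-\epsilon)(\mu_{Q_0}-\mu_{P_I})$. Moreover $Q\le Q_0+P_S$, so $\theta_j(Q,x)\le25\theta_j(P_S)$, and (3) concludes. ■

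The second lemma bounds how far the mean can move inside $\mathcal Q(P;t,s)$.

**Lemma 2** *Let $Q\in\mathcal Q(P;t,s)$ and $\ell\ge1$, and assume that $\eta:=(s+t/\ell)/N\le1/2$. Then, for $j=1,2,3$,*
$$\|\mu_Q-\mu_P\|\le3e^{\ell}\,\nu(P)\sqrt{t/N}+2\eta^{1-1/p_j}\,\theta_j(Q).$$

**Proof.** Let $q=dQ_0/dP$ and $\Phi(q)=q\log q-q+1$, so that $\int\Phi(q)\,dP\le t/N$. Let $A=\{q>e^{2\ell}\}$ and $q'=q\mathbf 1_{A^c}$. On $A$ we have $\Phi(q)\ge\ell q\ge1$. Outside $A$, Taylor's formula gives $(q-1)^2\le2e^{2\ell}\Phi(q)$. Hence
$$Q_0(A)\le \frac{t}{N\ell}\qquad\text{and}\qquad\int(q'-1)^2dP\le\frac{2e^{2\ell}t}N.$$
We can therefore write $Q=(1-\epsilon)q'P+Q'$, where $0\le Q'\le Q$ and $Q'$ has mass at most $\eta$.

Let $\mu_Q-\mu_P=\Delta v$ with $\|v\|=1$ and $\Delta\ge0$. Then
$$\Delta=(1-\epsilon)\int\langle x-\mu_P,v\rangle(q'-1)\,dP+\int\big(\langle x-\mu_Q,v\rangle+\Delta\big)\,dQ'.$$
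By Hölder's inequality, $\Delta\le e^\ell\nu(P)\sqrt{2t/N}+\eta^{1-1/p_j}\theta_j(Q)+\Delta/2$. ■

The third lemma says that the peeling finds a subsample with the right scales. Its first step is a stability statement of the kind proved by Diakonikolas et al. (2020) and Oliveira et al. (2026). The Gaussian rounding in it is as in Depersin and Lecué (2022).

**Lemma 3** *Grant Assumption 1. Let $n$ be an integer with $\max(1,s)\le n\le L/320$, and set $\bar\theta=(\sigma,\ \nu+\sigma/\sqrt n,\ \kappa)$. With probability at least $1-4e^{-n}$, $\hat\theta_k\le300\,\bar\theta$ for all $320n\le k\le L$.*

**Proof.** *Step 1.* We show that, with probability at least $1-3e^{-n}$, there is $w\in[0,1]^N$ such that
$$\sum_i(1-w_i)\le47n,\qquad\frac1N\sum_iw_if(X_i-\mu_P)^{p_j}\le40\,\bar\theta_j^{\,p_j}\quad\text{for all }j\text{ and }f\in\mathcal N_j. \tag{6}$$
This is clear if $\sigma=0$, so assume that $\sigma>0$. Let $\xi_i=X_i^*-\mu_P$.

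Take $j\in\{1,3\}$ with $\bar\theta_j<\infty$. The variables $\min\big(n\|\xi_i\|^{p_j}/(N\bar\theta_j^{p_j}),1\big)$ are independent, lie in $[0,1]$, and have total expectation at most $n$. By Chernoff's bound, their sum is at most $3n$ with probability at least $1-e^{-n}$. We give weight zero to the at most $3n$ indices where the variable equals 1, and weight one to the others. The second part of (6) then holds for this $j$ on the clean data.

For $j=2$, let $b=N\bar\theta_2^{\,2}/n$ and
$$\Psi(v)=\sum_i\min\big(\langle\xi_i,v\rangle^2/b,\,1\big),\qquad Z=\sup_{\|v\|\le1}\Psi(v).$$
Symmetrization and contraction give $\mathbb EZ\le N\nu^2/b+4\sigma\sqrt{N/b}\le5n$. A supremum of sums of independent $[0,1]$-valued variables is self-bounding, so $\mathbb Ee^Z\le\exp((e-1)\mathbb EZ)$ (Boucheron et al., 2013, Theorem 6.12). Thus $Z\le10n$ with probability at least $1-e^{-n}$.

Fix data for which $Z\le 10n$. Let $W$ be a positive semidefinite operator of trace one on a finite-dimensional space containing the $\xi_i$, and let $g\sim\mathcal N(0,W)$. For a standard normal $\gamma$ and $a\ge0$, we have $\mathbb E\min(a\gamma^2,1)\ge\min(a,1)/2$. We also have $\Psi(g)\le(1+\|g\|^2)Z$. Therefore
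$$\min_{w\in[0,1]^N}\sum_i\Big(w_i\frac{\langle W\xi_i,\xi_i\rangle}b+1-w_i\Big)=\sum_i\min\Big(\frac{\langle W\xi_i,\xi_i\rangle}b,1\Big)\le2\,\mathbb E_g\Psi(g)\le40n.$$
By the minimax theorem, a single $w$ works for all $W$, that is,
$$\frac1b\Big\|\sum_iw_i\,\xi_i\otimes\xi_i\Big\|_{op}+\sum_i(1-w_i)\le40n.$$
Taking the coordinatewise minimum of these weight vectors, and setting $w_i=0$ on $\mathcal O$, gives (6).

*Step 2.* Fix data satisfying (6). Call step $k$ *active* if $\hat\theta_{k,j}>100\bar\theta_j$ for some $j$. At an active step, such a $j$ is drawn with probability at least $1/3$. Suppose that it is, and let $f$ be the seminorm used. Write $p=p_j$ and $\hat\theta=\hat\theta_{k,j}$, and let $\mathrm{av}$ denote the average over $S_k$.

By (6), $a:=\mathrm{av}(1-w_i)\le1/16$ and $\big(\mathrm{av}\,w_if(X_i-\mu_P)^p\big)^{1/p}\le9\bar\theta_j$. The identity
$$(1-a)(\hat\mu_k-\mu_P)=\mathrm{av}\,w_i(X_i-\mu_P)+\mathrm{av}\,(1-w_i)(X_i-\hat\mu_k)$$
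and Hölder's inequality give $f(\hat\mu_k-\mu_P)\le\frac{16}{15}(9\bar\theta_j+\hat\theta/4)$. Hence
$$\big(\mathrm{av}\,w_if(X_i-\hat\mu_k)^p\big)^{1/p}\le19\bar\theta_j+0.27\,\hat\theta\le\hat\theta/2.$$
On the other hand, $\mathrm{av}\,f(X_i-\hat\mu_k)^p=\hat\theta^p$. So the removed point has expected weight at most $1/4$.

It follows that, at an active step, $D_k=1-w_{i_k}\in[0,1]$ has conditional expectation at least $\frac13\cdot\frac34=\frac14$. By convexity, $e^{-D_k}$ has conditional expectation at most $1-(1-1/e)/4\le e^{-0.15}$. Since $\sum_kD_k\le47n$, the probability that all steps $k<320n$ are active is at most $e^{47n-48n}=e^{-n}$.

If step $k'$ is not active and $k'\le k\le L$, then $P_{S_k}\le2P_{S_{k'}}$. By (3), $\hat\theta_k\le2\sqrt2\,\hat\theta_{k'}\le300\bar\theta$. ■

**Proof of Theorem 1.** Let $n_0=\lceil t\rceil+s+2\le4(t+s)$. For $c$ small enough, $320n_0\le L$. Write $M=M_\varphi(P;350n_0,2s)$, which we may assume to be finite.

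*The first candidates.* We claim that, with probability at least $1-e^{-n_0}$,
$$\|\hat\mu_k-\mu_P\|\le\hat r_k+M\qquad\text{for all }k\le n_0. \tag{7}$$
Otherwise, apply Lemma 1 with $n=n_0$ to the event that (7) fails and to $S=S_k$, where $k$ is the first index at which it fails. We obtain $Q\in\mathcal Q(P;350n_0,2s)$ with
$$\|\mu_Q-\mu_P\|>\hat r_k+M-200\hat\sigma_k/\sqrt N\ge M+2\varphi(50\hat\theta_k)\ge M+2\varphi(\theta(Q)).$$
This contradicts the definition of $M$.

*The other candidates.* Fix $n_0<k\le L$. With probability at least $1-e^{-k}$,
$$\|\hat\mu_k-\mu_P\|\le\hat r_k+160\,\nu\sqrt{k/N}. \tag{8}$$
Otherwise, apply Lemma 1 with $n=k$ and $S=S_k$ to the event that (8) fails. For the resulting $Q$, Lemma 2 with $\ell=1$ and $j=2$ gives $\|\mu_Q-\mu_P\|\le(160\nu+2000\hat\nu_k)\sqrt{k/N}$. Then (8) holds at the chosen outcome, which is a contradiction. The probabilities $e^{-k}$ for $k>n_0$ sum to at most $e^{-n_0}$.

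*One small radius.* Let $n_1=n_0+\lceil\sigma^2/\nu^2\rceil$, with $0/0=0$. If $320n_1\le L$, set $n=n_1$ and $K=320n$. Otherwise set $n=\lfloor L/320\rfloor$ and $K=L$. In both cases $n_0\le n\le n_1$ and $320n\le K\le640n$, so that
$$(\nu+\sigma/\sqrt n)\sqrt{K/N}\le C\rho(P,t+s).$$
In the first case $\bar\theta\le2\theta(P)$, and in the second $\hat r_K$ does not involve $\varphi$. By Lemma 3, with probability at least $1-4e^{-n_0}$,
$$\hat r_K\le C\rho(P,t+s)+2\varphi(C\theta(P)). \tag{9}$$

*The selection.* Inequalities (7), (8) and (9) hold together with probability at least $1-6e^{-n_0}\ge1-e^{-t}$. On this event, with $x=M+160\nu\sqrt{K/N}$, we have $\|\hat\mu_k-\mu_P\|\le\hat r_k+x$ for all $k\le K$. Consequently $\mathrm{crit}(\hat k)\le\mathrm{crit}(K)\le2\hat r_K+2x$.

If $\hat k\le K$, the error is at most $\hat r_{\hat k}+x\le\mathrm{crit}(\hat k)+x$. If $\hat k>K$, then $\|\hat\mu_{\hat k}-\hat\mu_K\|\le\mathrm{crit}(\hat k)+\hat r_K$. In both cases $\|\hat\mu_{\hat k}-\mu_P\|\le4\hat r_K+3x$, and (9) concludes. ■

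## 4. Optimality at every distribution

We now show that the modulus in Theorem 1 cannot be avoided at any single distribution. This direction is a classical two-point argument, in the spirit of Brown and Low (1996) and Devroye et al. (2016). Moduli of a similar kind govern adaptation for linear functionals in the Gaussian white noise model (Cai and Low, 2005).

**Theorem 2** *Let $t\ge0$, $Q\in\mathcal Q(P;t,s)$ and $\Delta=\|\mu_Q-\mu_P\|$. If $\|T-\mu_Q\|\le\Delta/2$ with probability at least $3/4$ on a clean sample from $Q$, then $\mathrm{err}(T,P;2t+2,4s)\ge\Delta/2$. In particular, if $T$ meets $\varphi$, then for every $P$,*
$$\mathrm{err}(T,P;2t+2,4s)\ge M_\varphi(P;t,s)/2 .$$

**Proof.** Consider the adversary that marks each index independently with probability $\epsilon$. If there are at most $4s$ marks, which happens with probability at least $3/4$, it replaces the marked points by independent draws from $Q_1$. Otherwise it does nothing. Let $E=\{\|T-\mu_P\|\ge\Delta/2\}$.

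Suppose that the clean data come from $Q_0$. When there are at most $4s$ marks, the observations coincide with an i.i.d. sample from $Q$. So $\mathbb P_{Q_0}(E)\ge1/2$. The data processing inequality gives
$$\mathbb P_{Q_0}(E)\log\frac1{\mathbb P_P(E)}\le N\,\mathrm{KL}(Q_0\|P)+\log2.$$
Hence $\mathbb P_P(E)\ge e^{-2t}/4>e^{-2t-2}$. ■

For a unit vector $v$, let $P^v$ be the law of $\langle X,v\rangle$ when $X\sim P$.

**Corollary 1** *Inequality (2) holds for every $T$ that meets $\varphi$. Moreover, if $T$ is a univariate estimator that meets $\varphi$ on the real line, then for every $P$ and all $t\ge1$ and $s$ with $t+s\le cN$,*
$$\mathrm{err}(\hat\mu_\varphi,P;t,s)\le C\rho(P,t+s)+8\varphi(C\theta(P))+6\sup_{\|v\|=1}\mathrm{err}\big(T,P^v;C(t+s),8s\big).$$

**Proof.** The first claim combines Theorems 1 and 2. For the second, take $Q$ in the supremum defining $M_\varphi(P;t,s)$, and let $v$ be the direction of $\mu_Q-\mu_P$. Projecting on $v$ preserves the distance between the two means. It increases neither the relative entropy nor any coordinate of $\theta$. So $M_\varphi(P;t,s)\le\sup_vM_\varphi(P^v;t,s)$, and we apply Theorem 2 on the real line. ■

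The empirical mean meets every tolerance. Taking it as $T$ in (2), with $t=2$ and $s=0$, shows that $\hat\mu_\varphi$ itself meets the tolerance $C\varphi(C\,\cdot)$ once $N$ exceeds an absolute constant.

**Remark 1** *Take $\varphi=2\sigma/\sqrt N$, and let $T$ be the univariate empirical mean. On clean data and for all $1\le t\le cN$, the parameter-free estimator has error at most $C\rho(P,t)$ plus six times the upper $e^{-Ct}$-quantile of the error of the empirical mean in the worst fixed direction.*

## 5. Robust mean estimation with no information on the scale

When nothing is known about $\theta(P)$, the natural tolerances are homogeneous. The next result gives the whole trade-off between the accuracy at confidence $3/4$, the tails, and the number of outliers tolerated. The tolerance is the sub-Gaussian rate when $D$ is a constant, and Minsker's rate when $D=\sqrt K$.

**Theorem 3** *Let $K\le N/64$ be an integer, let $2\le D\le\sqrt K$, and let $\varphi=D\sigma/\sqrt N+\nu\sqrt{K/N}$.*

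*(i) For every $P$, all $s\le K/16$ and all $t\ge1$ with $t+s\le cN$,*
$$\mathrm{err}(\hat\mu_\varphi,P;t,s)\le C\Big(\frac{D\sigma}{\sqrt N}+\nu\sqrt{\frac KN}\;e^{Ct/K}\Big).$$

*(ii) Let $T$ meet $\varphi$. For all $\nu>0$ and $t\ge64K$, there is $P$ with $\sigma(P)=\nu(P)\le\nu$ and*
$$\mathrm{err}(T,P;2t+2,0)\ge2\nu\sqrt{K/N}\;e^{t/(128K)}.$$
*Moreover $\mathrm{err}(T,\delta_0;2,256K)=\infty$, where $\delta_0$ is the point mass at $0$.*

**Proof.** (i) Let $u=C_0(t+s)$. Take $Q$ in the supremum defining $M_\varphi(P;u,2s)$, and let $\Delta=\|\mu_Q-\mu_P\|$, so that $\Delta\ge2\nu(Q)\sqrt{K/N}$. Apply Lemma 2 with $j=2$ and $\ell=\max(1,8u/K)$. Then $\eta\le K/(4N)$, so the second term of the lemma is at most $\Delta/2$. Thus
$$\Delta\le6e^\ell\nu\sqrt{u/N}\le6e\,\nu\sqrt{K/N}\,e^{9u/K},$$
and Theorem 1 concludes.

(ii) Fix a unit vector $e_0$ and $a>0$. Let $P_\alpha$ be the law of $a\zeta e_0$, where $\zeta$ is a Bernoulli variable with parameter $\alpha$. Let $\beta=64K/N$. For $\alpha\le\beta/2$,
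$$\mathrm{KL}(P_\beta\|P_\alpha)\le\beta\log(\beta/\alpha),\qquad\|\mu_{P_\beta}-\mu_{P_\alpha}\|\ge a\beta/2. \tag{10}$$
We also have $2\varphi(\theta(P_\beta))\le4a\sqrt{\beta K/N}=a\beta/2$.

Choose $\alpha=\beta e^{-t/(64K)}$ and $a=\nu/\sqrt\alpha$. Then
$$M_\varphi(P_\alpha;t,0)\ge a\beta/2=4\nu\sqrt{K/N}\,e^{t/(128K)}.$$
Finally, $P_\beta\in\mathcal Q(\delta_0;0,64K)$ for every $a$, so $M_\varphi(\delta_0;0,64K)=\infty$. Theorem 2 gives both claims. ■

For $K$ a large constant and $D=2$, the error at confidence $1-\delta$ is at most $C\sigma/\sqrt N+C\nu\,\delta^{-0.01}/\sqrt N$, simultaneously for all $\delta\ge e^{-cN}$.

**Remark 2** *Part (i) is out of reach for estimators that search in the affine hull of $K$ block means, as those of Depersin and Lecué (ms.) do. Let $X=0$ with probability $1-\alpha$, and otherwise let $X$ be uniform on $\{\pm\sigma\alpha^{-1/2}e_i:i\le d\}$, where the $e_i$ are orthonormal. Suppose that the blocks have size $m=N/K$, with $m\alpha\le1/2$. For $d$ large, with probability at least $\delta=(m\alpha/2)^K/2$, each block contains exactly one nonzero point and these points are orthogonal. Every affine combination of the block means then has error at least $\sigma\delta^{-1/(2K)}/(2\sqrt N)$, although $\nu=\sigma/\sqrt d$ is arbitrarily small.*

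## 6. Robust mean estimators adaptive to the number of outliers

By Theorem 3, adapting to the number of outliers requires some knowledge of the scale. We now compute what a bound $\theta_j(P)\le B$ is worth. For $p=p_j$ and $\nu>0$, set
$$\gamma=\frac B\nu\Big(\frac{t+s}N\Big)^{\frac12-\frac1p},\qquad\ell=\log(e+\gamma),\qquad\omega=B\Big(\frac{s+t/\ell}{N}\Big)^{1-\frac1p}.$$

**Theorem 4** *Fix $j\in\{1,2,3\}$ and $B>0$. Let $\nu>0$, $t\ge1$ and $t+s\le cN$.*

*(i) Let $\varphi(\theta)=2\theta_1/\sqrt N$ if $\theta_j\le C_0B$, and $\varphi(\theta)=\infty$ otherwise. For every $P$ with $\theta_j(P)\le B$ and $\nu(P)\le\nu$,*
$$\mathrm{err}(\hat\mu_\varphi,P;t,s)\le C\Big(\frac{\sigma(P)}{\sqrt N}+\nu\sqrt{\frac{t+s}N}+\omega\Big).$$

*(ii) Let $H$ be infinite-dimensional and let $\mathcal P=\{Q:\theta_j(Q)\le B,\ B/2\le\sigma(Q)\le B\}$. Suppose that, for every $Q\in\mathcal P$, $\|T-\mu_Q\|\le DB/\sqrt N$ with probability at least $3/4$ on clean data. If $\omega\ge24DB/\sqrt N$, there is $P\in\mathcal P$ with $\nu(P)\le\nu$ and*
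$$\mathrm{err}(T,P;2t+2,4s)\ge\omega/24.$$

**Proof.** (i) Let $u=t+s$. Every $Q$ in the supremum defining $M_\varphi(P;C_0u,2s)$ has $\theta_j(Q)\le C_0B$. Lemma 2, with $1+\ell/2$ in place of $\ell$, gives
$$M_\varphi(P;C_0u,2s)\le C\nu\sqrt{u/N}\,\sqrt{e+\gamma}+C\omega .$$
We have $\sqrt{e+\gamma}\le C(1+\gamma/\ell)$, and
$$\nu\sqrt{u/N}\;\gamma/\ell=B(u/N)^{1-1/p}/\ell\le\omega.$$
Since $\varphi(C_0\theta(P))=2C_0\sigma(P)/\sqrt N$, Theorem 1 concludes.

(ii) Let $e_0,\dots,e_d$ be orthonormal with $d\ge B^2/\nu^2$, and let $U$ be uniform on $\{\pm(B/2)e_i:1\le i\le d\}$. Set
$$\beta=\frac{\max(s,\ t/(2\ell))}N,\qquad a=\frac B2\,\beta^{-1/p}.$$
For $\alpha\le\beta$, let $P_\alpha$ be the law of $U+a\zeta e_0$, where $\zeta$ is an independent Bernoulli variable with parameter $\alpha$. Since $\mathbb E|\zeta-\alpha|^p\le\alpha$, the norm of the centered variable has $L_p$ norm at most $B$. Thus $P_\alpha\in\mathcal P$.

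If $\beta=s/N$, take $\alpha=0$, so that $P_\beta\in\mathcal Q(P_0;0,s)$. Otherwise take $\alpha=\min(\beta/2,\nu^2/a^2)$. Then $\beta/\alpha\le\max(2,\gamma^2)$ and, as in (10), $\mathrm{KL}(P_\beta\|P_\alpha)\le2\ell\beta=t/N$.

In both cases $\nu(P_\alpha)\le\nu$ and $P_\beta\in\mathcal Q(P_\alpha;t,s)$. As $3\beta\ge(s+t/\ell)/N$, the two means are at distance at least $a\beta/2\ge\omega/12\ge2DB/\sqrt N$. We conclude with Theorem 2. ■

For $j=2$ and $B\asymp\nu$, we recover the known fact that adaptation is free when $\|\Sigma\|_{op}$ is known. For $j=1$, knowing the trace does not suffice: $s$ outliers cost $\sigma\sqrt{s/N}$, however small $\nu$ is. So the rate in Theorem 3 of Depersin and Lecué (ms.), which uses only an estimate of the trace, cannot be improved in $s$ by any estimator, whatever its running time.

To estimate the trace, they use an $L_4/L_2$ assumption. Up to the value of the constant, it reads as follows for identically distributed data.

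**Assumption 2** *There is a known constant $A\ge1$ such that $0<\kappa(P)\le A\sigma(P)$.*

This assumption carries more information than the trace, and we can use it to obtain a faster rate.

**Corollary 2** *Grant Assumptions 1 and 2. There is a polynomial-time estimator $\tilde\mu$, depending only on $A$, such that for all $t\ge1$ and $s$ with $t+s\le cN/A^4$,*
$$\mathrm{err}(\tilde\mu,P;t,s)\le C\rho(P,t+s)+CA\sigma\Big(\frac{s+t/\ell}N\Big)^{3/4},\qquad\ell=\log\Big(e+\frac{A\sigma}\nu\Big(\frac{t+s}N\Big)^{1/4}\Big).$$

**Proof.** We estimate $\sigma$ as Depersin and Lecué (ms.) do. On clean data, the variables $\|X_{2i-1}-X_{2i}\|^2/2$ have mean $\sigma^2$ and variance at most $4A^4\sigma^4$. Split them into $J\asymp N/A^4$ blocks of size $\lceil128A^4\rceil$, and let $\hat\sigma^2$ be the median of the block averages.

By Chebyshev's inequality, each clean average lies in $[\sigma^2/2,3\sigma^2/2]$ with probability at least $7/8$. For $c$ small enough, $s<J/4$ and $e^{-J/32}\le e^{-t}/2$. By Hoeffding's inequality, $\hat\sigma^2$ lies in this interval with probability at least $1-e^{-t}/2$.

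Let $\hat B$ be the least power of two that is at least $\sqrt2A\hat\sigma$. Let $\tilde\mu$ be the estimator of Theorem 4(i) with $j=3$ and $B=\hat B$. On the event above, $\hat B$ is one of the two powers of two in $[A\sigma,4A\sigma)$. We apply Theorem 4(i) to each of them, with $t+2$ in place of $t$, and take a union bound. ■

For $j=3$, the distributions in Theorem 4(ii) satisfy Assumption 2 with $A=2$. For fixed $A\ge2$, neither the exponent $3/4$ nor the logarithm in Corollary 2 can therefore be improved. In particular, Assumption 2 does not make the sub-Gaussian rate attainable without tuning.

## References

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *STOC*, 2025. arXiv:2410.13548.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24(6), 1996.

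T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. *Ann. Statist.*, 33(5), 2005.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12(3), 1984.

T. Dang, J. C. H. Lee, M. Song, and P. Valiant. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. In *NeurIPS*, 2023.

J. Depersin and G. Lecué. Fast and simple algorithms for robust mean estimation. Manuscript (ms.).

J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 50(1), 2022.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44(6), 2016.

I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. In *ICML*, 2017.

I. Diakonikolas, D. M. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. In *NeurIPS*, 2020.

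G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39(3), 2011.

I. Hammouda, S. Minsker, and M. Ndaoud. Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799, 2026.

S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 48(2), 2020.

A. Jain, A. Orlitsky, and V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv preprint, 2022.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47(2), 2019.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4), 2015.

R. I. Oliveira, Z. F. Rico, and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

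A. Prasad, S. Balakrishnan, and P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.
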